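# Asymptotically Sharp Limits of Proximal Meta-Learning with Sparse-Latent Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much latent space sparsity can help compressed sensing with a Lipschitz generative prior. The proximal meta-learning (PML) algorithm of Killedar, Pokala and Seelamantula starts from a Gaussian vector in $\mathbb R^k$ and takes a few gradient steps, keeping the $s$ largest magnitudes after each. Let $k\to\infty$ and $s/k\to p\in(0,1)$, with a fixed number of steps of length at most $\eta$, where $k^{-1/4}\ll\eta\ll k^{1/2}$. We prove that, for every sensing operator and every $L$-Lipschitz generator, two signals at distance $\Delta$ cannot each be reconstructed with constant probability to an error below $(\Delta-(1+o(1))L\Gamma)/2$. Here $\Gamma=c(p)(k\eta)^{1/3}$ and $c(p)$ is explicit. ReLU generators of unrestricted size attain this bound in one step. For success probabilities above $1/2$, the best sparsity ratio for this criterion is $2\Phi(-\sqrt3)\approx0.083$. We also determine the separation of two submanifolds that can be achieved by sampling the thresholded Gaussian vector alone. It has order $k^{1/4}$, whereas it is bounded for a dense Gaussian vector, and its sharp constant peaks at $p\approx0.070$.

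## 1 Introduction

Compressed sensing (CS) seeks a signal $x\in\mathbb R^n$ given $m\ll n$ measurements
$$y=\mathcal A(x),\tag{1}$$
where $\mathcal A$ is a matrix or a learned network. A generative prior restricts the search to the range of a map $G:\mathbb R^k\to\mathbb R^n$. Killedar, Pokala and Seelamantula [1] further require the latent vector to be $s$-sparse, so that the range is a union of submanifolds. Their guarantee uses $O(sd\log(kht/s))$ Gaussian measurements for a network of depth $d$ and width $h$ with $t$-piece activations. It assumes that the measurement error is minimized almost globally.

The algorithm that they run, proximal meta-learning (PML), takes $T\le5$ local steps:
$$z_0=g\sim\mathcal N(0,I_k),\qquad z_t=P_s\big(z_{t-1}-\beta\nabla f(z_{t-1})\big),\qquad f(z)=\|y-\mathcal A(G(z))\|.\tag{2}$$
Here $P_s$ keeps the $s$ entries of largest magnitude, and $\|\cdot\|$ is the Euclidean norm. The output is $G(z_T)$, and $G$ is trained to make it accurate. The authors of [1] argue that sparsity lets a single generator cover disconnected submanifolds. They observe that the error is smallest at an intermediate $s$, and they leave the optimal choice of $s$ open.

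In this paper, we ask how far apart two signals can be if (2) is to reconstruct both, for a given Lipschitz constant and step length. We find the answer with its sharp constant as $k\to\infty$, and then optimize it over $s$.

## 2 Prior Art

Bora et al. [2] introduced CS with generative models. Kamath et al. [3] and Liu and Scarlett [4] proved lower bounds on the number of measurements. Those bounds allow arbitrary decoders and do not address a restriction to a few steps. Few-step decoding with a jointly trained generator is due to Wu et al. [5].

Khayatkhoei et al. [6] studied the difficulty of generating disconnected data. Tanielian et al. [7], Salmona et al. [8] and Issenhuth et al. [9] quantified it for Lipschitz generators through Gaussian isoperimetry. Tam et al. [10] treat locally Lipschitz maps and log-concave latent laws. These are the closest earlier results. None covers the law of $P_sg$, which is not log-concave. Xiao et al. [11] studied the discontinuities of a similar selection rule as an adversarial defense.

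On the choice of latent complexity, Gunn et al. [12] observe an intermediate optimum and explain it for linear denoising. Li and Hand [13] prove that reducing the complexity does not help in noiseless Gaussian CS with a nested family of linear priors. They list nonlinearity and the reconstruction algorithm among the possible causes of the observed gains.

We borrow several ideas. Storing information in entries that lie next to a rounding threshold is the principle of perturbed quantization [14]. It is classical that Euclidean Lipschitz functions on the discrete cube can fluctuate at scale $k^{1/4}$ [15]. Lemma 6 uses the spread constant of Alon, Boppana and Spencer [16], who worked at distances much larger than the central limit scale. Its proof is modeled on Bobkov's coordinate induction [17] and on Borell's use of the Gaussian quantile transform [18].

### 2.1 Motivation and Contribution

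A dense latent vector moves only as far as its gradient steps. Hard thresholding can turn a short step into a long jump, and we measure this effect exactly. Our results concern Lipschitz generators, a fixed number of steps, and $k\to\infty$.

- Theorem 3 bounds the reconstruction error of PML from below, for $s$ proportional to $k$ and step lengths $k^{-1/4}\ll\eta\ll k^{1/2}$. It applies to every sensing operator, linear or learned.
- Theorem 5 gives ReLU generators, with no bound on their size, that attain this error for two signals. It also shows that one step can recover all unit vectors of a well-embedded cone, with a comparable Lipschitz constant.
- Theorem 8 is a sharp isoperimetric theorem for $P_sg$, with $s$ proportional to $k$. It is the sparse-latent counterpart of the two-mode bounds in [7, 8].
- Corollary 9 answers the question of the optimal sparsity level for the separation criterion.

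## 3 Latent Space Models

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The abbreviation "whp" means with probability $1-o(1)$ as $k\to\infty$. The number of steps $T\ge1$ and a probability $a\in(0,1)$ are fixed, and
$$\alpha=\max\{0,\Phi^{-1}(1-a)\}.$$

Every step in (2) has length at most $\beta\operatorname{Lip}(\mathcal A\circ G)$. Our lower bounds use nothing about the steps except their length.

**Definition 1.** A closed set $\mathcal U\subseteq\mathbb R^k$ is *reachable* if, with probability at least $a$ over $g$, there are $v_1,\dots,v_T$ of norm at most $\eta$ for which the iteration $z_0=g$, $z_t=P_s(z_{t-1}+v_t)$ ends in $\mathcal U$. The *reach* $\mathcal R$ is the supremum of $\operatorname{dist}(\mathcal U,\mathcal V)$ over reachable sets $\mathcal U,\mathcal V$.

Let $G$ be $L$-Lipschitz. Suppose that each of $x_1,x_2$ is reconstructed to error $\varepsilon$, with probability at least $a$, by steps of length at most $\eta$. The preimages of the two closed $\varepsilon$-balls are then reachable, so
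$$\varepsilon\ge\tfrac12\big(\|x_1-x_2\|-L\mathcal R\big).\tag{3}$$

### 3.1 Dense Latent Space

For $s=k$, the closed $T\eta$-neighborhood of a reachable set has Gaussian measure at least $a$. By Gaussian isoperimetry [19], two sets of measure at least $a$ are within distance $2\alpha$. Hence, in every dimension,
$$\mathcal R\le2T\eta+2\alpha.\tag{4}$$

### 3.2 Sparse Latent Space

From now on, except in Corollary 9, we assume $s/k\to p\in(0,1)$. Define $\tau$ by $2\Phi(-\tau)=s/k$, and put
$$w=\Big(\frac{3\eta^2}{2k\phi(\tau)}\Big)^{1/3},\qquad N=2k\phi(\tau)w,\qquad \Gamma=\tau\sqrt{2N}=96^{1/6}\,\tau\,\big(k\eta\,\phi(\tau)\big)^{1/3}.\tag{5}$$
An interval of length $w$ next to $\tau$ contains about $N$ of the magnitudes $|g_i|$. Moving all of them to $\tau$ takes squared length about $Nw^2/3=\eta^2$.

We call the steps *long* if $k^{-1/4}\ll\eta\ll k^{1/2}$. In that case
$$w\to0,\qquad \sqrt k\ll N\ll k,\qquad \sqrt w\ll\eta\ll\Gamma.\tag{6}$$

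Let $S(z)$ be the index set kept by $P_s$, with ties broken by index. Let $\theta$ be the $s$-th largest magnitude of $g$. The following lemma shows that only the first step can produce a jump. All proofs are in the supplementary document.

**Lemma 1.** *Let $\|v\|\le\eta$ and $D=S(g+v)\triangle S(g)$. Then*
$$\sum_{i\in D}(|g_i|-\theta)^2\le2\eta^2,\qquad \|P_s(g+v)-P_sg\|\le3\eta+\theta\sqrt{|D|}.$$
*If $z$ is $s$-sparse, then $\|P_s(z+v)-z\|\le2\eta$.*

## 4 Lower Bound for Proximal Meta-learning

By using both sides of the threshold, a step can change about $2^{2/3}N$ indices. Counting changed indices therefore does not give the sharp constant. However, the target set is fixed before $g$ is drawn. Rearranging the magnitudes near the threshold gives an equally likely initialization that needs only about $N$ changes.

For an index set $S$, define $u(g,S)\in\{-1,0,1\}^k$ by $u_i=\operatorname{sgn}(g_i)\big(1_S(i)-1_{S(g)}(i)\big)$.

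**Lemma 2.** *Assume long steps and fix an integer $K\ge1$. There are constants $a',C>0$ such that, for all large $k$ and every reachable $\mathcal U$, the following holds with probability at least $a'$. Some index set $S$ satisfies*
$$\|u(g,S)\|^2\le(1+5/K)N,\qquad \operatorname{dist}\big(P_sg+\tau u(g,S),\,\mathcal U\big)\le C\eta.$$

**Theorem 3.** *Let $s/k\to p\in(0,1)$ and $k^{-1/4}\ll\eta\ll k^{1/2}$, with $T$ and $a$ fixed. Then $\mathcal R=(1+o(1))\Gamma$. In particular, in the setting of (3), every sensing operator and every $L$-Lipschitz generator satisfy*
$$\varepsilon\ge\tfrac12\big(\|x_1-x_2\|-(1+o(1))L\Gamma\big).\tag{7}$$

By (4), the dense iteration needs $\Omega((k/\eta^2)^{1/3})$ steps to match the reach of one thresholded step.

## 5 Generators that Attain the Bound

Definition 1 allows arbitrary steps. We now show that the gradient step of a single globally Lipschitz generator is enough. Fix a sensing matrix $A\in\mathbb R^{m\times n}$ with $AA^\top\succeq I$, for example one with orthonormal rows.

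A *profile* is a compactly supported map $\psi:\mathbb R\to\mathbb R^m$ with finitely many affine pieces, where jumps are allowed. It prescribes the step taken by an entry at offset $tw$ from $\pm\tau$. Its *flux* in a direction $u$ is
$$\Psi(u)=\int\big(1\{t+\langle\psi(t),u\rangle>0\}-1\{t>0\}\big)\,dt.$$

**Lemma 4.** *Assume long steps. Fix $y_0\in\mathbb R^m$, $r_0>0$, unit vectors $u_1,\dots,u_M\in\mathbb R^m$, points $\hat x_1,\dots,\hat x_M\in\mathbb R^n$, and profiles $\psi_1,\dots,\psi_J$ with fluxes $\Psi_j$. Suppose that all slopes of the maps $t\mapsto t+\langle\psi_j(t),u_\ell\rangle$ have absolute value at least $\lambda>0$, and that for $\ell\ne\ell'$,*
$$\frac1J\sum_j\int\psi_j\psi_j^\top\prec\frac13I,\qquad \|\hat x_\ell-\hat x_{\ell'}\|^2<\frac1{2J}\sum_j|\Psi_j(u_\ell)-\Psi_j(u_{\ell'})|.\tag{8}$$
*Then for large $k$ there is a $(1/\Gamma)$-Lipschitz ReLU network $G$ for which the following holds whp. For every $y=y_0+ru$ with $r\ge r_0$ and $\|u\|=1$, the first step of (2) with $\beta=\eta\Gamma$ has length at most $\eta$, and*
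$$\|G(z_1)-\hat x_\ell\|\le C\|u-u_\ell\|^{1/2}+o(1)\quad\text{for all }\ell.$$
*If $u=u_\ell$, then $G(z_1)=\hat x_\ell$. The constant $C$ depends only on $\lambda$, on $\max_j\|\psi_j\|_\infty$, and on the largest number of pieces of a profile.*

**Theorem 5.** *Under the assumptions of Theorem 3, fix $A$ as above and $R>0$. Set $L=R/\Gamma$ and $\beta=\eta/L$. Fix a signal set $\mathcal X$ and an accuracy $\varepsilon\ge0$ of one of the following kinds.*

*(a) $\mathcal X=\{x_1,x_2\}$, where $m\ge2$, $Ax_1\ne Ax_2$ and $\varepsilon>\frac12(\|x_1-x_2\|-R)$.*

*(b) $\mathcal X$ is the set of unit vectors of a cone on which $\|A(x-x')\|\ge\gamma\|x-x'\|$ and $\|Ax\|\le B\|x\|$, where $\gamma>0$, $R\ge6B/\gamma$ and $\varepsilon>0$.*

*Then for large $k$ there is an $L$-Lipschitz ReLU generator for which the following holds whp. For all $x\in\mathcal X$, the first PML step on $y=Ax$ has length at most $\eta$ and gives $\|G(z_1)-x\|\le\varepsilon$.*

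Part (a) matches (7). The first hypothesis on the cone in (b) is the set-restricted eigenvalue condition of [1, 2]. If $\mathcal X$ has diameter at least $1$ and $\varepsilon\le1/4$, then (7) shows that $L=6B/(\gamma\Gamma)$ is optimal up to a factor $O(B/\gamma)$.

## 6 Separation Results for Sparse Sampling

At $\eta=0$, the reach is the largest distance between two sets that each contain $P_sg$ with probability at least $a$. It therefore measures how disconnected the law of $G(P_sg)$ can be. We need a separation bound for product spaces with non-metric costs, and a way to remove the dependence caused by keeping exactly $s$ entries.

**Lemma 6.** *Fix $a<1/2$ and $c_0>0$. Let $\Omega_1,\dots,\Omega_q$ be finite probability spaces whose points have mass at least $c_0$. Let $c_j$ be a symmetric cost on $\Omega_j$ that vanishes on the diagonal and lies in $[c_0,1/c_0]$ elsewhere. Put*
$$\sigma_j^2=\max\{\operatorname{Var}F:\ F(x)-F(y)\le c_j(x,y)\text{ for all }x,y\in\Omega_j\}.$$
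*Any two sets of product measure at least $a$ contain points $x$ and $y$, respectively, with*
$$\sum_jc_j(x_j,y_j)\le2\alpha\Big(\sum_j\sigma_j^2\Big)^{1/2}+o(\sqrt q).$$
*The error term is uniform for given $a$ and $c_0$.*

**Lemma 7.** *Let $S$ be a uniform $s$-subset of $\{1,\dots,k\}$, and let $0\le F(S)\le1$. Independently, let $\pi$ be a uniform partition into $q\le k/4$ blocks of prescribed sizes. Let $Y$ list the number of elements of $S$ in each block. Then*
$$\mathbb E\big(\mathbb E[F\mid\pi,Y]-\mathbb EF\big)^2\le5q/k.$$

**Theorem 8.** *Let $s/k\to p\in(0,1)$ and $0\le\eta\ll k^{-1/4}$, with $T$ and $a$ fixed. Then*
$$\mathcal R^2=(2\alpha+o(1))\,\tau^2\sqrt s.$$

Suppose that an $L$-Lipschitz generator with input $P_sg$ gives probability at least $a<1/2$ to each of two submanifolds. Their distance is then at most $(1+o(1))L\sqrt{2\alpha}\,\tau s^{1/4}$. For two points, a clipped distance function attains this value. With input $g$, the corresponding limit is $2\alpha L$.

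## 7 Optimal Sparsity Level

**Corollary 9.** *Fix $a>1/2$ and $T$, let $k^{-1/4}\ll\eta\ll k^{1/2}$, and let $s=s(k)\in\{1,\dots,k\}$ be arbitrary. Then*
$$\limsup_{k\to\infty}\frac{\mathcal R}{(k\eta)^{1/3}}\le\Big(\frac{1296}{\pi e^3}\Big)^{1/6}\approx1.655.$$
*The ratio converges to this value if and only if $s/k\to2\Phi(-\sqrt3)\approx0.083$.*

For sampling with $a<1/2$, the best ratio $p\in(0,1)$ maximizes $\tau^4\Phi(-\tau)$. The maximizer is the unique positive root of $\tau\phi(\tau)=4\Phi(-\tau)$, which gives $p\approx0.070$. Table 1 evaluates both constants.

**Table 1.** Limiting constants from Theorems 3 and 8.

| $p$ | 0.01 | 0.070 | 0.083 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|---|
| PML: $\mathcal R/(k\eta)^{1/3}$ | 1.343 | 1.651 | **1.655** | 1.453 | 0.985 | 0.197 |
| Sampling: $\mathcal R/(\sqrt{2\alpha}\,k^{1/4})$ | 0.815 | **0.932** | 0.930 | 0.813 | 0.567 | 0.122 |

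## 8 Conclusions

We determined how far hard thresholding can separate the outputs of a Lipschitz generator in a fixed number of steps. For proportional sparsity, the reach has order $(k\eta)^{1/3}$ with long steps and order $k^{1/4}$ under sampling. Both sharp constants peak at an intermediate sparsity, in qualitative agreement with the experiments in [1].

The results are asymptotic, and the ratio $0.083$ optimizes the reach rather than the error on a particular image dataset. Theorem 5 neither bounds the size of the network nor asserts that training finds it. The sharp constant for $\eta\asymp k^{-1/4}$ is not determined here.

---

# Supplementary Document

We use the following standard facts.

**(F1)** For $k$ i.i.d. real variables, the counts in intervals differ from their means by $O_P(\sqrt k)$, uniformly over intervals [20]. In particular, $\theta=\tau+O_P(k^{-1/2})$, and the same holds for the $(s+1)$-th largest magnitude.

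**(F2)** Let $r\in[1/k,1]$ be deterministic. By the Chernoff and union bounds, whp all $|g_i|\le\log k$, and each interval $[jr,(j+1)r]$ contains $O(kr\phi(jr)+\log k)$ of the $|g_i|$.

**(F3)** For a function $F$ of independent variables, $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ resamples the $i$-th variable. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ [19].

**(F4)** A Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^n$ extends to $\mathbb R^k$ with the same constant [21]. A continuous map with finitely many affine pieces is a ReLU network [22].

**(F5)** The increasing map that transports $\mathcal N(0,1)$ to its conditional law on an interval is $1$-Lipschitz [23].

**(F6)** Under the symmetric group, the functions on $s$-subsets decompose into pairwise non-isomorphic irreducible representations $V_j$, $0\le j\le\min(s,k-s)$. The space $V_0$ consists of the constants. Each $V_j$ has dimension $\binom kj-\binom k{j-1}$ and also occurs in the functions on $j$-subsets [24].

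## A Proof of Lemma 1

Pair each entering index $i$ with a leaving index $j$. Since $|g_i+v_i|\ge|g_j+v_j|$,
$$|v_i|+|v_j|\ge(|g_j|-\theta)+(\theta-|g_i|).$$
Both terms on the right are nonnegative. Squaring and summing gives the first claim.

The second claim follows from $\|P_s(g+v)-P_sg\|\le\eta+\|g_D\|$ and $\|g_D\|\le\sqrt2\eta+\theta\sqrt{|D|}$. For the third, $P_s(z+v)$ is a nearest $s$-sparse vector to $z+v$, so it lies within $\eta$ of $z+v$. ∎

In particular, for every $r>0$,
$$|D|\le\#\{i:\big||g_i|-\theta\big|\le r\}+2\eta^2/r^2.\tag{9}$$

## B Proof of Lemma 2

By Lemma 1, with probability at least $a$ there is a $v$ with $\|v\|\le\eta$ and $\operatorname{dist}(P_s(g+v),\mathcal U)\le2T\eta$. Put $S=S(g+v)$, and let $\theta'$ be the $s$-th largest magnitude of $g+v$.

**Groups.** Rank the indices by decreasing $|g_i|$, and put $n_0=\lfloor N/K\rfloor$. The *window* consists of the ranks $s-K^2n_0+1,\dots,s+K^2n_0$. Divide it into $2K^2$ groups of $n_0$ consecutive ranks.

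By (F1) and (6), whp the magnitude of rank $s+i$ is $\tau-iw/N+o(w)$, uniformly for $|i|\le KN$. We work on this event. Each group then spans an interval of length $(1/K+o(1))w$. Outside the window, $\big||g_i|-\theta\big|\ge(K-o(1))w$. By Lemma 1, at most $N/K^2$ indices outside the window belong to $S\triangle S(g)$.

Let $b_j$ be the fraction of group $j$ that lies in $S$. Call the $K^2$ groups with the largest $b_j$ *upper*. Choose $c\in[0,1]$ with $b_j\ge c$ on the upper groups and $b_j\le c$ on the others. Let $S^*$ consist of the upper groups and all indices ranked before the window. Since $|S^*|=|S|=s$,
$$|S\triangle S^*|=2c|S^*\setminus S|+2(1-c)|S\setminus S^*|\le n_0\sum_jd_j+\frac{2N}{K^2},\tag{10}$$
where $d_j=2\min\{c(1-b_j),(1-c)b_j\}$.

**Cost of the step.** Let $t_jw$ be the distance from $\theta'$ to the interval spanned by group $j$. If that interval lies above $\theta'$, each member outside $S$ has $|v_i|\ge t_jw$, and we put $e_j=(1-b_j)t_j^2$. Otherwise each member in $S$ has $|v_i|\ge t_jw$, and we put $e_j=b_jt_j^2$. Thus
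$$n_0\sum_je_j\le\eta^2/w^2=N/3.$$

As a function of $b_j$, the difference $d_j-e_j$ is affine on $[0,c]$ and on $[c,1]$, and is nonpositive at $0$ and $1$. Evaluating it at $c$ gives, in the two respective cases,
$$d_j-e_j\le(1-c)(2c-t_j^2)_+\qquad\text{and}\qquad d_j-e_j\le c\,(2(1-c)-t_j^2)_+.$$
Both bounds decrease in $t_j$ and are at most $1/2$. Within each case, the $i$-th nearest group has $t_j\ge(i-3)_+/K$ for large $k$. Comparing the sums with integrals over $[0,\infty)$,
$$\sum_j(d_j-e_j)\le3+\frac{2K}3\,2^{3/2}c(1-c)\big(\sqrt c+\sqrt{1-c}\big)\le3+\frac{2K}3.$$
Together with (10), this gives $|S\triangle S^*|\le(1+5/K)N$.

**Rearrangement.** Permute the magnitudes between groups so that the upper groups receive the largest ones. Keep all signs and the order within each group. The resulting vector $\tilde g$ has $S(\tilde g)=S^*$ and $\|\tilde g-g\|^2=O_K(Nw^2)=O_K(\eta^2)$. Moreover,
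$$\sum_{i\in S\triangle S^*}(|\tilde g_i|-\tau)^2=O_K(\eta^2).$$
Inside the window each term is $O_K(w^2)$. Outside it, we use Lemma 1 and $|\theta-\tau|=o(w)$.

Hence $P_s(g+v)=(g+v)_S$ is within $O_K(\eta)$ of $P_s\tilde g+\tau u(\tilde g,S)$, and $\tilde g$ has the property in the lemma. Each of the $(2K^2)!$ rearrangements preserves the Gaussian measure, because the ranking is uniform and independent of the signs and the sorted magnitudes. The property therefore has probability at least $(a-o(1))/(2K^2)!$. ∎

## C Proof of Theorem 3

Let $\mathcal U,\mathcal V$ be reachable. Take compact subsets $E,E'$ of their events in Lemma 2, each of measure at least $a'/2$, on which $\theta\le\tau+1$. Consider the metric
$$\rho(g,g')=\sum_{i:\,g_i\ne g_i'}(1+g_i^2+g_i'^2).$$
By (F3), $\rho(\cdot,E)$ has variance $O(k)$. Since it vanishes on $E$, there are $g\in E$ and $g'\in E'$ with $\rho(g,g')=O(\sqrt k)$.

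Changing one entry of a vector changes $S(\cdot)$ by at most one exchange. Thus $|S(g)\triangle S(g')|=O(\sqrt k)$. An index in this difference with $g_i=g_i'$ has magnitude at most $\tau+1$. It follows that $\|P_sg-P_sg'\|^2=O(\sqrt k)$.

Let $u,u'$ be the vectors that Lemma 2 supplies at $g,g'$. At all but $O(\sqrt k)$ indices, $g$ and $g'$ have the same sign and the same membership in $S(\cdot)$. At those indices $u_iu_i'\ge0$. Therefore
$$\|u-u'\|^2\le2(1+5/K)N+O(\sqrt k).$$
By (6), $\operatorname{dist}(\mathcal U,\mathcal V)\le(\sqrt{1+5/K}+o(1))\Gamma$, uniformly in $\mathcal U,\mathcal V$. Letting $K\to\infty$ gives $\mathcal R\le(1+o(1))\Gamma$, and (7) follows from (3).

For the reverse inequality, apply Theorem 5(a), whose proof is independent of this section. Take $R=1$, $\varepsilon=0$, and $\|x_1-x_2\|<1$ arbitrarily close to $1$. Set the later steps to zero and use (3). ∎

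## D Proof of Lemma 4

**The generator on dense vectors.** Split the indices into $J$ classes of size $k/J+O(1)$. For $i$ in class $j$, put
$$h_i(t)=w\,\psi_j\Big(\frac{t-\tau}w\Big)+w\,\psi_j\Big(\frac{t+\tau}w\Big).$$
The two terms have disjoint supports for large $k$. Let $F_i$ be the antiderivative of $h_i$ with $\mathbb EF_i(g_i)=0$, and set $F(z)=\eta^{-1}\sum_iF_i(z_i)$. Since $\|F_i\|_\infty=O(w^2)$, we have $\mathbb E\|F(g)\|^2=O(kw^4/\eta^2)=O(w)$.

By (6), we may choose $\sqrt w\ll\delta\ll\eta$ and $\sqrt k\ll\delta'\ll N$. Let $\mathcal E$ be the set of $g$ with $\|g\|\le k$ and $\|F(g)\|\le\delta$, for which all interval counts in each class are within $\delta'$ of their means. Then $g\in\mathcal E$ whp.

For every fixed, compactly supported, Riemann integrable function $\chi$,
$$\frac1N\sum_{i\in\text{class }j}\chi\Big(\frac{z_i\mp\tau}w\Big)\longrightarrow\frac1{2J}\int\chi,\tag{11}$$
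uniformly over $z$ within $4\delta$ of $\mathcal E$. For $z\in\mathcal E$ and indicators of intervals, this follows from the definition of $\mathcal E$. A perturbation of norm $O(\delta)$ moves only $O(\delta^2/(\epsilon w)^2)=o(N)$ entries by more than $\epsilon w$, for each fixed $\epsilon>0$, so it preserves these limits. Bounding $\chi$ between step functions gives (11).

By (11) and $Nw^2=3\eta^2$, almost everywhere in this neighborhood,
$$DF\,DF^\top=\frac3J\sum_j\int\psi_j\psi_j^\top+o(1).$$
By (8), there is a constant $c\in(0,1/2)$ such that $F$ is $(1-c)$-Lipschitz on every ball of radius $4\delta$ centered in $\mathcal E$. Any two values of $F$ on $\mathcal E$ differ by at most $2\delta$. Hence $F$ is $(1-c)$-Lipschitz on all of $\mathcal E$.

**The target sets.** Let $H$ set to zero the entries of magnitude at most $\tau$. Define
$$v_i^\ell=\langle h_i(g_i),u_\ell\rangle,\qquad z^\ell(g)=H(g+v^\ell),\qquad \mathcal Z_\ell=\{z^\ell(g):g\in\mathcal E\}.$$
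By (11), the net number of entries of class $j$ that cross $\tau$ upward is $N\Psi_j(u_\ell)/(2J)+o(N)$. The same holds at $-\tau$. These two contributions cancel in the support size and add in the sum of signs. Uniformly on $\mathcal E$,
$$\|z^\ell(g)\|_0=s+o(N),\qquad \sum_{i\in\text{class }j}\operatorname{sgn}z_i^\ell(g)=\frac NJ\Psi_j(u_\ell)+o(N).\tag{12}$$
Vectors in the range of $H$ satisfy $\|z-z'\|^2\ge\tau^2\|\operatorname{sgn}z-\operatorname{sgn}z'\|_1$. Consequently,
$$\operatorname{dist}(\mathcal Z_\ell,\mathcal Z_{\ell'})^2\ge\Gamma^2\Big(\frac1{2J}\sum_j|\Psi_j(u_\ell)-\Psi_j(u_{\ell'})|-o(1)\Big).$$
Every $g\in\mathcal E$ has $\Omega(k)$ entries in $[\tau/3,2\tau/3]$, so $\operatorname{dist}(\mathcal E,\mathcal Z_\ell)=\Omega(\sqrt k)\gg\Gamma$.

**Extension.** The right inverse $A^+=A^\top(AA^\top)^{-1}$ has norm at most $1$. Define $G_1=A^+(y_0+F/\Gamma)$ on $\mathcal E$, and $G_1=\hat x_\ell$ on the $2c\Gamma$-neighborhood of $\mathcal Z_\ell$. After decreasing $c$, the preceding estimates and (8) show that $G_1$ is $(1-c)/\Gamma$-Lipschitz. Extend it to $\mathbb R^k$ by (F4). Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Hence $D(AG_1)=DF/\Gamma$ almost everywhere on $\mathcal E$.

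For each $k$, mollify $G_1$, interpolate the result on a fine regular triangulation of a large cube, and precompose with the projection onto that cube. Mollified derivatives converge almost everywhere. Interpolants of a smooth map converge uniformly, together with their derivatives. For fine enough scales, (F4) therefore gives a $(1/\Gamma)$-Lipschitz ReLU network $G$ that equals $\hat x_\ell$ within $c\Gamma$ of $\mathcal Z_\ell$ and satisfies, whp,
$$AG(g)=y_0+o(1),\qquad \|\beta D(AG)(g)-\eta DF(g)\|_{\rm op}=o(w).$$

**The step.** For $y=y_0+ru$, the normalized residual at $g$ is $u+o(1)$, uniformly in $y$. Thus $v=-\beta\nabla f(g)$ has $\|v\|\le(1-c)\eta+o(w)\le\eta$, and
$$\|v-v^\ell\|_\infty\le\kappa w,\qquad \kappa=\max_j\|\psi_j\|_\infty\|u-u_\ell\|+o(1).$$
By (11) and the slope condition, at most $(C_1\kappa+o(1))N$ entries of $g+v^\ell$ lie within $\kappa w$ of $\pm\tau$. Here $C_1$ depends only on $\lambda$ and the number of pieces. The bound is uniform over bounded $\kappa$ by monotonicity.

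Only these entries can belong to exactly one of the supports of $H(g+v)$ and $z^\ell(g)$. By (12), $P_s(g+v)$ and $H(g+v)$ then also differ in at most $(C_1\kappa+o(1))N$ entries. All entries involved have magnitude $\tau+O(w)$, since $\|v\|_\infty=O(w)$ and $\theta=\tau+o(w)$. The remaining entries contribute at most $\|v-v^\ell\|\le2\eta=o(\Gamma)$. Therefore
$$\|z_1-z^\ell(g)\|\le\big(C\|u-u_\ell\|^{1/2}+o(1)\big)\Gamma.$$
The Lipschitz bound gives the error estimate. When $u=u_\ell$, the right side is below $c\Gamma$, so $G(z_1)=\hat x_\ell$. ∎

## E Proof of Theorem 5

Divide the signals, the generator and $\varepsilon$ by $R$, and multiply $\beta$ by $R$. The steps do not change, so we may take $L=1/\Gamma$.

**(a)** Since $m\ge2$, there is a $y_0$ for which $Ax_1-y_0$ and $Ax_2-y_0$ are nonzero and orthogonal. Let $u_1,u_2$ be their directions. Choose $\hat x_\ell$ within $\varepsilon$ of $x_\ell$, and a number $b$, such that $\|\hat x_1-\hat x_2\|^2<b<1$. Choose $\lambda\in(0,1)$ with $(1+\lambda)^2b^3<1$. Use the single profile
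$$\psi(t)=-(1+\lambda)\,t\,\big(1_{[-b,0]}(t)\,u_1+1_{[0,b]}(t)\,u_2\big).$$
The slopes in Lemma 4 are $1$ and $-\lambda$. We have $\int\psi\psi^\top\preceq\frac13(1+\lambda)^2b^3I$, $\Psi(u_1)=b$ and $\Psi(u_2)=-b$. Thus (8) holds, and Lemma 4 gives the claim.

**(b)** The rescaled signals have norm $r=1/R\le\gamma/(6B)$. Comparing $x$ with $2x$ shows that $\|Ax\|\ge\gamma r$. Put $y_0=0$ and $u(x)=Ax/\|Ax\|$. The vectors $x/\|Ax\|$ lie in the cone and have norm at least $1/B$. Projection onto the ball of radius $1/B$ is a contraction, so
$$\|u(x)-u(x')\|\ge\frac{\gamma}{Br}\|x-x'\|\ge6\|x-x'\|.\tag{13}$$

Let $\xi$ be uniform on the sphere of radius $\sqrt m$, and consider the profile $\psi=\frac12\xi\,1_{[-1/2,1/2]}$. Its flux is $\Psi(u)=\frac12\operatorname{clip}\langle\xi,u\rangle$, where clip is the projection onto $[-1,1]$. Also $\mathbb E\int\psi\psi^\top=I/4$.

By symmetry, $\mathbb E[\xi\operatorname{clip}\langle\xi,u\rangle]=\mu u$ for unit $u$, with $\mu$ independent of $u$. The inequalities $t\operatorname{clip}(t)\ge t^2-\frac4{27}t^4$ and $\mathbb E\langle\xi,u\rangle^4\le3$ give $\mu\ge5/9$. Since $|\Psi(u)-\Psi(u')|\le1$, Bessel's inequality gives, for $u\ne u'$,
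$$\tfrac12\mathbb E|\Psi(u)-\Psi(u')|\ge\tfrac12\mathbb E|\Psi(u)-\Psi(u')|^2\ge\frac{\mu^2}8\|u-u'\|^2>\frac{\|u-u'\|^2}{36}.\tag{14}$$

For these profiles, the constant $C$ in Lemma 4 depends only on $m$. Choose a finite net of distinct signals $\hat x_\ell$, and put $u_\ell=u(\hat x_\ell)$. Make the net so fine that every signal $x$ has an $\ell$ with
$$\|x-\hat x_\ell\|+C\|u(x)-u_\ell\|^{1/2}\le\varepsilon/2.$$
By (13), (14) and the law of large numbers, some finite sample of profiles satisfies (8). Lemma 4 completes the proof. ∎

## F Proof of Lemma 6

Fix $\epsilon>0$ and put $r_j^2=\epsilon^2q+\sum_{i>j}\sigma_i^2$, so that $r_j\asymp\sqrt q$. Implied constants may depend on $a,c_0,\epsilon$. Choose constants $0<K<K'$ with
$$a\Phi(K)\ge\Phi(-\alpha-\epsilon),\qquad (K'-K)r_q>2(\alpha+2\epsilon)r_0.$$
Let $E,E'$ be the two sets and $d_H$ the Hamming distance. Define
$$U_q(x)=\max\Big\{-K',\ K-\frac{(K+K')\,d_H(x,E)}{\epsilon\sqrt q}\Big\},\qquad \Phi(U_j)=\mathbb E[\Phi(U_q)\mid x_1,\dots,x_j].$$
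Define $V_j(y)$ from $E'$ in the same way, and put $W_j=U_j+V_j$. The values $U_j,V_j$ lie in $[-K',K]$. Their increments are $O(q^{-1/2})$, because $U_q,V_q$ are $O(q^{-1/2})$-Lipschitz for $d_H$. Also $W_0\ge-2(\alpha+\epsilon)$.

We choose the pairs $(x_j,y_j)$ in order. If $W_{j-1}\ge0$, then $\Phi(U_{j-1})+\Phi(V_{j-1})\ge1$. By averaging, some choice $x_j=y_j$ keeps $W_j\ge0$ at no cost.

If $W_{j-1}<0$, we claim that some choice satisfies
$$r_jW_j-c_j(x_j,y_j)\ge r_{j-1}W_{j-1}-O(1/q).\tag{15}$$
Consider the bounded functions $X=r_j(U_j-U_{j-1})$ and $Y=r_j(V_j-V_{j-1})$ on $\Omega_j$. Taylor expansion of $\mathbb E\Phi(U_j)=\Phi(U_{j-1})$, and of its analogue for $V$, gives
$$\mathbb EX=\frac{U_{j-1}\mathbb EX^2}{2r_j}+O(1/q),\qquad \mathbb EY=\frac{V_{j-1}\mathbb EY^2}{2r_j}+O(1/q).\tag{16}$$
Let $\mu=\max_{x,y\in\Omega_j}\{X(x)+Y(y)-c_j(x,y)\}$. Since $r_{j-1}-r_j=\sigma_j^2/(2r_j)+O(q^{-3/2})$, it suffices to show that
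$$\mu\ge W_{j-1}\sigma_j^2/(2r_j)-O(1/q).$$

This is clear if $\mu\ge0$. Otherwise $X+Y\le0$ pointwise, while $\mathbb E(X+Y)=O(q^{-1/2})$ by (16). All masses are at least $c_0$, so $Y=-X+O(q^{-1/2})$ pointwise. Hence
$$X(x)-X(y)\le(1+O(q^{-1/2}))\,c_j(x,y).$$
With (16), this yields $\mathbb EX^2\le\sigma_j^2+O(q^{-1/2})$. Since $W_{j-1}<0$,
$$\mu\ge\mathbb E(X+Y)=\frac{W_{j-1}\mathbb EX^2}{2r_j}+O(1/q)\ge\frac{W_{j-1}\sigma_j^2}{2r_j}-O(1/q).$$
This proves (15).

If $W_0\ge0$, the total cost is zero. Otherwise, sum (15) up to the first $j$ with $W_j\ge0$, or up to $j=q$ if there is none. At that time $r_jW_j\le O(1)$, so the total cost is at most $2(\alpha+\epsilon)r_0+O(1)$.

In every case, $r_qW_q\ge-2(\alpha+\epsilon)r_0-O(1)$. Thus $W_q>K-K'$ for large $q$, which forces $U_q,V_q>-K'$. The points $x,y$ are therefore within Hamming distance $\epsilon\sqrt q$ of $E,E'$. Moving them into these sets adds at most $2\epsilon\sqrt q/c_0$ to the cost. Since $\epsilon$ is arbitrary, the lemma follows. ∎

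## G Proof of Lemma 7

Given $\pi$, conditioning on $Y$ is the orthogonal projection $\Pi_\pi$ onto the functions invariant under permutations within blocks. Its average $\bar\Pi$ over $\pi$ commutes with all permutations. By (F6) and Schur's lemma, $\bar\Pi$ acts on $V_j$ as the scalar $\operatorname{tr}(\Pi_\pi|_{V_j})/\dim V_j$.

The trace is at most the number of orbits of $j$-subsets, which is at most $\binom{q+j-1}j$. For $1\le j\le k/2$, we have $\dim V_j\ge\binom kj/(j+1)$. The scalar is therefore at most
$$(j+1)\prod_{i=0}^{j-1}\frac{q+i}{k-j+1+i}\le(j+1)\,\frac{2q}k\Big(\frac34\Big)^{j-1}\le\frac{5q}k.$$
The quantity in the lemma equals $\langle F-\mathbb EF,\bar\Pi(F-\mathbb EF)\rangle$, so the bound follows. ∎

## H Proof of Theorem 8

The reach is nonincreasing in $a$, so it suffices to treat $a<1/2$.

**Lower bound.** Fix a small $\epsilon>0$. Let $\mathcal U_\pm$ consist of the vectors whose nonzero entries have magnitude at least $\tau-\epsilon$ and which satisfy $\pm\sum_i\operatorname{sgn}z_i\ge(\alpha-\epsilon)\sqrt s$. By (F1) and the central limit theorem, each set contains $P_sg$ with probability greater than $a$ for large $k$. Their squared distance is at least $2(\alpha-\epsilon)(\tau-\epsilon)^2\sqrt s$.

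For the upper bound, let $\mathcal U,\mathcal V$ be reachable.

**Step 1: fixing the threshold.** Apply (9) and (F2) with $r=\max\{w,k^{-2/3}\}$. Whp, every first step has $|D|=O(kr)=o(\sqrt k)$. By Lemma 1, every endpoint $z_T$ is then within $o(k^{1/4})$ of $P_sg$.

Condition on the $(s+1)$-th largest magnitude $\theta'$ of $g$. The support of $P_sg$ is uniform, and its nonzero entries are independent normals conditioned to have magnitude above $\theta'$. Let $z$ have the same description with $\tau$ in place of $\theta'$. Couple the two vectors by using the same support, signs and quantiles.

The quantile $Q$ defined by $\Phi(-Q)=u\,\Phi(-t)$ is $1$-Lipschitz in $t$ for each $u\in(0,1)$, because the normal hazard rate increases. Hence $\|z-P_sg\|\le\sqrt s\,|\theta'-\tau|=O_P(1)$. After enlarging $\mathcal U,\mathcal V$ by $o(k^{1/4})$, we may assume that each contains $z$ with probability at least $a-o(1)$.

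**Step 2: passing to a finite alphabet.** Fix a small $\epsilon$ with $1/\epsilon$ an integer. Divide $(\tau,\tau+1/\epsilon]$ into consecutive cells $I_1,\dots,I_{J-1}$ of length $\epsilon^2$. Put $I_J=(\tau+1/\epsilon,\infty)$ and $I_{-j}=-I_j$. Let $Q_j$ be the map in (F5) for $I_j$, and let $Q_0=0$.

We can write $z=Q_\omega(\zeta):=(Q_{\omega_i}(\zeta_i))_i$, where $\zeta$ is standard Gaussian and independent of the label vector $\omega$. The vector $\omega$ has a uniform support of size $s$ and i.i.d. symmetric nonzero labels.

Define $c(j,l)=\mathbb E(Q_j(\zeta_1)-Q_l(\zeta_1))^2$. The overshoot of a normal conditioned to exceed $t>0$ has second moment at most $2/t^2$. Consequently,
$$c(0,\pm1)\le(\tau+\epsilon^2)^2,\qquad \kappa:=\sum_{j=1}^{J-1}c(j,j+1)=O(\epsilon^{-3}\epsilon^4+\epsilon^2)=O(\epsilon).$$

Let $E$ be the set of $\omega$ with $\Pr_\zeta(Q_\omega(\zeta)\in\mathcal U)\ge\epsilon$, and define $E'$ from $\mathcal V$ in the same way. Both have probability at least $a-2\epsilon$ for large $k$.

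For $\omega\in E$, the function $\zeta\mapsto\operatorname{dist}(Q_\omega(\zeta),\mathcal U)$ is $1$-Lipschitz and vanishes with probability at least $\epsilon$. By (F3), its mean is at most $\epsilon^{-1/2}$. Using the same $\zeta$ for $\omega\in E$ and $\omega'\in E'$ gives
$$\operatorname{dist}(\mathcal U,\mathcal V)\le2\epsilon^{-1/2}+\Big(\sum_ic(\omega_i,\omega_i')\Big)^{1/2}.\tag{17}$$

**Step 3: one block.** Consider a block of sites with exactly $s'$ nonzero labels and at least one empty site. Give it the conditional law of $\omega$ and the cost $\sum_ic(\omega_i,\omega_i')$. We claim that its constant in Lemma 6 satisfies
$$\sigma\le(\tau^2+O(\epsilon))(\sqrt{s'}+1),\tag{18}$$
uniformly in the block size.

Let $F$ satisfy the constraint that defines $\sigma$. Changing one nonzero label without changing its sign alters $F$ by at most $\kappa$, as we may pass through adjacent cells. A *move* deletes one label and places any nonzero label at a previously empty site. Passing through the labels $\pm1$ shows that a move alters $F$ by at most $\ell=2c(0,1)+2\kappa$.

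Put $d(\omega,\omega')=\frac12\|\operatorname{sgn}\omega-\operatorname{sgn}\omega'\|_1$. Then $d=d_1+d_2$, where $d_1$ sites are occupied only in $\omega$ and $d_2$ sites carry opposite signs. We correct the support with $d_1$ moves. We then correct the opposite signs with at most $d_2+1$ moves, by cycling through an empty site. Hence
$$|F(\omega)-F(\omega')|\le\rho(\omega,\omega')+\ell,\qquad \rho=\ell d+\kappa d_H.$$
The function $\tilde F(\omega)=\min_{\omega'}\{F(\omega')+\rho(\omega,\omega')\}$ is $1$-Lipschitz for the metric $\rho$, and $0\le F-\tilde F\le\ell$.

Generate $\omega$ by placing its $s'$ labels one at a time at uniform unoccupied sites. Given the past, couple two outcomes of the next placement by transposing their sites in all later placements. The completed configurations have $d_H\le2$. If no later label is affected, then $d\le1$. If one is affected, its sign is uniform, and $d$ has conditional mean $1$.

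Each martingale increment of $\tilde F$ therefore lies, conditionally, in an interval of length $\ell+2\kappa$. This gives $\operatorname{Var}\tilde F\le s'(\ell+2\kappa)^2/4$. Since $F-\tilde F$ has standard deviation at most $\ell/2$, (18) follows.

**Step 4: combining the blocks.** Choose a constant integer $b\ge\epsilon^{-3}$. Partition the sites uniformly into $q=\lfloor k/b\rfloor$ blocks of sizes $b$ or $b+1$, and condition on the partition and the block counts $s_j$. The blocks are then independent.

By Lemma 7 and Chebyshev's inequality, with probability at least $1-10\epsilon$ both $E$ and $E'$ have conditional measure at least $a-3\epsilon$.

A block has no empty site with probability at most $(s/k)^b$, and every block has $\sigma_j=O_\epsilon(b)$. Take $b$ large enough that the full blocks contribute at most $\epsilon^3k$ to $\sum_j\sigma_j^2$ in expectation. With probability at least $1-\epsilon$, they contribute at most $\epsilon^2k$.

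Fix a partition and counts with both properties. By (18) and $\sum_js_j=s$,
$$\Big(\sum_j\sigma_j^2\Big)^{1/2}\le(\tau^2+O(\epsilon))(\sqrt s+\sqrt q)+\epsilon\sqrt k=(\tau^2+O(\epsilon))\sqrt s.$$
Since $\epsilon$ and $b$ are fixed and $\tau$ has a positive limit, Lemma 6 applies with $c_0$ independent of $k$. With (17), it gives
$$\operatorname{dist}(\mathcal U,\mathcal V)^2\le2\Phi^{-1}(1-a+3\epsilon)(\tau^2+O(\epsilon))\sqrt s+o(\sqrt k).$$
Letting $\epsilon\to0$ completes the proof. ∎

## I Proof of Corollary 9

Pass to a subsequence along which $s/k\to p\in[0,1]$. For $0<p<1$, Theorem 3 gives the limit $96^{1/6}(\tau^3\phi(\tau))^{1/3}$, where $2\Phi(-\tau)=p$. Its unique maximum is at $\tau=\sqrt3$ and has the stated value.

It remains to show that the limit is zero for $p\in\{0,1\}$. Put $w_0=(\eta^2/k)^{1/3}$, so that $kw_0=\eta^2/w_0^2=(k\eta)^{2/3}$. Since $a>1/2$, any two reachable sets can be reached from the same $g$ with probability at least $2a-1>0$. By Lemma 1, it suffices to show that whp $\theta^2|D|=o(kw_0)$ for all first steps. We use (F2) with intervals of length $w_0$.

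If $p=1$, then $\theta\to0$ in probability, and (9) with $r=w_0$ gives $|D|=O(kw_0)$.

If $p=0$, then $\theta\to\infty$ in probability and $\theta\le\log k$ whp. Taking $r=\min\{\theta^2w_0,\theta/2\}$ in (9) gives
$$\theta^2|D|\le O\big(\theta^4(kw_0\,\phi(\theta/3)+\log k)\big)+\frac{2kw_0}{\theta^2}+8\eta^2=o(kw_0).\qquad∎$$
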